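# Relative hazard and pure risk for time-varying diffusion markers from case-cohort data with one measurement per subject

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Case-cohort studies usually assay one specimen per subject, drawn at entry, and treat the markers as fixed. When hazards depend on current marker values, this analysis generally estimates neither their relative hazards nor long-term pure risk. The usual remedies require repeated measurements or parametric trajectories. We give conditions under which neither is needed. We assume that the markers are measured without error and form a smooth diffusion on a cube. Its drift, volatility and cause-specific hazards are unknown functions of age and marker values, shared by all entry ages. Any number of markers and of marker-dependent competing events is allowed.

A rank condition on observable cumulative incidences identifies these functions. However short the follow-up, it holds for generic drifts if the hazard has a nonzero slope in every marker, and for all drifts if there are enough distinct outcomes. It is unnecessary for one marker with nonzero slope if entrants are representative of survivors. In these settings we obtain root-$n$ consistent, asymptotically normal estimates from stratified weight-calibrated case-cohort data. They cover log relative hazards of current values and pure risks averaged smoothly over starting age and profile. The risk interval must lie within the range of entry ages but may far exceed follow-up. With enough distinct outcomes and all cases assayed, we find the $L^{-3}$ term of the variance as the follow-up length $L$ tends to zero. It is optimal in the model with unrestricted hazards.

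## 1. INTRODUCTION

Prentice[1] introduced the case-cohort design so that costly covariates could be measured on a small part of a cohort. Borgan et al.[2] added stratification, and Breslow et al.[3] added weight calibration. Etievant and Gail[4] combined these options and gave influence functions and two-phase variances for relative hazard and pure risk, on either the age or the time-on-study scale. Their covariates are fixed at baseline. They close by noting that their pure risk estimates lose their interpretation for internal time-varying covariates.

Most biomarkers are internal and time-varying. The risk given a person's present marker values, averaged over the future path, is still meaningful. However, a case-cohort study appears to lack what is needed to estimate it. No trajectory is observed, competing deaths depend on the unobserved trajectory, and follow-up is often much shorter than the projection interval.

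Existing methods address parts of this problem. Corrections for regression dilution[5] and joint models[6] use repeated measurements. Woodbury and Manton[7] modeled risk factors as a diffusion with mortality, and developed a parametric Gaussian version. Kernel weighting avoids a trajectory model but converges more slowly than $n^{-1/2}$.[8] Landmarking[9] predicts within the observed follow-up. Cross-sectional distributions alone do not determine dynamics.[10]

We show that one measurement per subject, taken at varied entry ages, can suffice for root-$n$ inference in a nonparametric multivariate diffusion model. No stationarity in age is assumed. Consider the risk of an event by age 65 in people measured at 60 and in people measured at 61. Comparing these two functions of the markers reveals how the markers move between 60 and 61. Such comparisons can be joined across the whole range of entry ages.

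Several ingredients come from elsewhere. Jewell and Nielsen[11] described the consistency conditions that link predictions made at different times. Recovering the coefficients of a differential equation from its solutions underlies Dupire's volatility formula[12] and the work of Bal and Uhlmann,[13] whose conditions on gradients and Hessians resemble ours. Hansen and Scheinkman[14] derived moment conditions from Markov generators, and Nickl[15] obtained root-$n$ inference for smooth functionals in an inverse problem. One-step correction is classical.[16] Our contributions are the identification results for this design, an exact influence identity, and the resulting inference and efficiency theory.

Section 2 gives notation and Section 3 treats identification. Section 4 develops inference from case-cohort data, and Section 5 determines the cost of short follow-up. Sections 6 and 7 contain examples and discussion. Proofs are in the Appendices.

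## 2. NOTATION

A subject enters at age $E\in[0,\tau]$ with markers $X=X(E)\in D=[0,1]^p$. Thereafter

$$dX(t)=b\{t,X(t)\}\,dt+\sigma\{t,X(t)\}\,dW(t), \tag{1}$$

where $W$ is a $p$-dimensional Brownian motion independent of $(E,X)$. The first event occurs at age $T$. Its cause $k\in\{1,\dots,K\}$ has intensity $\lambda_k\{t,X(t)\}$, and cause 1 is of interest. The Cox model is the special case $\lambda_k(t,x)=\lambda_{0k}(t)\exp(\beta_k'x)$. The pure risk is

$$\pi(\tau_1,\tau_2;x)=1-\mathrm E\Big[\exp\Big\{-\int_{\tau_1}^{\tau_2}\lambda_1(t,X(t))\,dt\Big\}\,\Big|\,X(\tau_1)=x\Big], \tag{2}$$

with the expectation taken over paths of (1). It is the risk with the other hazards removed and the marker dynamics unchanged.

Let $c=\sigma\sigma'/2$ and $d=p(p+3)/2$. We regard $\vartheta=(\lambda_1,\dots,\lambda_K,b,c)$ as a vector in $\mathbb R^{K+d}$, using the trace inner product for symmetric matrices. Write

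$$\mathcal Df=(\nabla f,\nabla^2f),\qquad \mathcal Gf=b'\nabla f+\mathrm{tr}(c\nabla^2f),\qquad \mathcal A=\mathcal G-\lambda_+,\qquad \lambda_+=\sum_k\lambda_k .$$

The formal adjoint of $\mathcal A$ is $\mathcal A^*$.

Let $C\ge E$ be the censoring age. We use only the first $L$ years of follow-up, so the at-risk indicator is $Y(t)=I\{E\le t\le\min(T,C,E+L)\}$. The process $N_k(t)$ counts events of cause $k$ observed while at risk. The record of an assayed subject is $O=(E,X,Y,N_1,\dots,N_K)$. Let $\mathcal B=\{(a,t,x):0\le a\le\tau,\ a\le t\le a+L,\ x\in D\}$. "Smooth" means infinitely differentiable up to the boundary. Two assumptions are in force in all theorems.

**(A1)** The functions $b,\sigma,\lambda_k$ are smooth on $[0,\tau+L]\times D$ and do not depend on entry age. Each $\lambda_k$ is positive. The drift $b_i$ and row $i$ of $\sigma$ vanish where $x_i\in\{0,1\}$.

**(A2)** $(E,X)$ has a smooth positive density $e$ on $[0,\tau]\times D$. Given $(E,X)$, censoring is independent of the event age and cause. The function $G(a,t,x)=P(C\ge t\mid E=a,X=x)$ is smooth and positive on $\mathcal B$.

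The boundary condition keeps the markers in $D$. The matrix $\sigma$ may be singular, so fixed continuous covariates are included. The full parameter is $\eta=(b,\sigma,\lambda_1,\dots,\lambda_K,e,G)$. We consider two kinds of target.

**(T1)** $\theta=\iint\Phi\{a,x,\vartheta(a,x)\}\,dx\,da$, where $\Phi$ is known, is smooth for positive hazards, and vanishes for $a$ outside a compact subset of $(0,\tau)$.

Under the Cox model, $\Phi=12\,\omega(a)(x_i-\tfrac12)\log\lambda_1$ with $\int\omega=1$ gives exactly the $i$th component of $\beta_1$. Averages of the baseline hazard, drift and volatility are also of this kind.

**(T2)** $\theta=\iint\varphi(a,x)\,\pi(a,a+h;x)\,dx\,da$, where $\varphi$ is a known smooth density that vanishes for $a$ outside a compact subset of $(0,\tau-h)$.

This is the $h$-year pure risk in a group with specified starting ages and profiles. The horizon $h$ may be much larger than $L$.

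## 3. IDENTIFICATION

### 3.1. A linear equation for the unknown functions

Let $F_k(a,t,x)$ be the cumulative incidence of cause $k$ by age $t$, given $E=a$ and $X=x$. Put $S=1-\sum_kF_k$ and $\ell_k=\partial_tF_k/S$. The at-risk density is $y=eSG>0$ and the event densities are $y\ell_k$. Hence the law of $O$ determines $\ell_k$ and $F_k$ on $\mathcal B$, and also $\lambda_k(a,x)=\ell_k(a,a,x)$.

Let $\iota_k$ be the $k$th unit vector in $\mathbb R^K$ and $\iota=\sum_k\iota_k$. The backward equation $(\partial_a+\mathcal A)F_k=-\lambda_k$ can be written

$$-\partial_aF_k(a,t,x)=z_k(a,t,x)'\,\vartheta(a,x),\qquad z_k=(\iota_k-F_k\iota,\ \mathcal DF_k). \tag{3}$$

The unknown vector does not depend on $t$ or $k$. Thus (3) is a linear system at each $(a,x)$, with observable Gram matrix

$$\Gamma(a,x)=\sum_k\lambda_k(a,x)^{-1}\int_a^{a+L}z_kz_k'\,dt. \tag{4}$$

**Condition (R).** $\Gamma$ is nonsingular throughout $[0,\tau]\times D$.

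For one marker there is an alternative. Let $e_0$ be the density of $E$, let $q=e/e_0$, and put $\bar\lambda(a)=\int\lambda_+q\,dx$.

**Condition (S).** $p=1$, $\partial_x\lambda_1$ never vanishes, and

$$\partial_aq=\mathcal A^*q+\bar\lambda q. \tag{5}$$

Equation (5) holds when the entrants of each age are a random sample of the event-free members of a population that follows the model. When we work under (S), we restrict the parameter space to values satisfying (5).

### 3.2. Conditions for identification

**Theorem 1.**

(a) *If $\Gamma$ is nonsingular on a dense subset of $[0,\tau]\times D$, the law of $O$ determines $\vartheta$ on $[0,\tau]\times D$, and hence every pure risk with $\tau_2\le\tau$. If $\sigma$ is nonsingular in the interior of $D$ and (5) is not imposed, this condition is also necessary for determining $\vartheta$.*

(b) *If $\mathcal D\lambda_1,\dots,\mathcal D\lambda_K$ span $\mathbb R^d$ at every point, then (R) holds, however small $L$ is. For Cox models, they span exactly when no nonzero polynomial of degree at most two vanishes at all of $0,\beta_1,\dots,\beta_K$.*

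(c) *Suppose that no $\partial\lambda_1/\partial x_i$ vanishes anywhere. Replace each $b_i$ by $b_i+x_i(1-x_i)r_i(a,x)$, where $r_i$ is a polynomial of degree at most $d+p$ in $a$ and at most two in $x$. For Lebesgue-almost every choice of coefficients, (R) holds, however small $L$ is.*

(d) *Under (S), the law of $O$ determines $\vartheta$ on $[0,\tau]\times D$. With $\mu=-\int_0^x\{\partial_aq+(\lambda_+-\bar\lambda)q\}$,*

$$c=-\frac{1}{q\,\partial_x\lambda_1}\int_0^x\big(q\,\partial_a\ell_1|_{t=a}+\mu\,\partial_x\lambda_1\big),\qquad b=\frac{\mu+\partial_x(cq)}{q}. \tag{6}$$

Part (b) gives a further use for a subcohort shared by several outcomes: each outcome probes the same marker dynamics. For one marker, two causes with distinct nonzero Cox coefficients suffice. Part (c) shows that a single outcome suffices generically for any number of markers. Neither part requires entrants to be representative of a population.

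## 4. STRATIFIED WEIGHT-CALIBRATED CASE-COHORT

### 4.1. Influence functions

Equations (3) and (6) contain derivatives of regression functions, which cannot be estimated at rate $n^{-1/2}$. We move these derivatives onto test functions.

Let $\eta$ satisfy (R) or (S), and let $\tilde\eta$ be any other parameter value. Tildes mark quantities computed at $\tilde\eta$, and $\delta$ denotes the tilde value minus the value at $\eta$. Both kinds of target satisfy

$$\delta\theta=\iint\alpha'\,\delta\vartheta\,dx\,da \tag{7}$$

for a smooth $\alpha$ that vanishes near $a=0$ and $a=\tau$. For (T1), $\alpha=\int_0^1\nabla_\vartheta\Phi(a,x,\vartheta+s\,\delta\vartheta)\,ds$. For (T2), $\alpha$ is given in (B1).

Next choose smooth $g_k(a,t,x)$ and $u(a,x)$ such that

$$\sum_k\int_a^{a+L}g_kz_k\,dt+q\,(-u\iota,\ \mathcal Du)=\alpha,\qquad\int uq\,dx=0. \tag{8}$$

Under (R), take $u=0$ and $g_k=z_k'\Gamma^{-1}\alpha/\lambda_k$. Appendix B gives an explicit solution under (S). Suppressing $(a,x)$, define

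$$H_i=(\partial_a-\tilde{\mathcal A}^*)g_i,\qquad U=(\partial_a+\tilde{\mathcal A}+\tilde{\bar\lambda})u,\qquad \tilde Q_{ik}(v,t)=I(i=k)-\frac{\tilde F_i(t)-\tilde F_i(v)}{\tilde S(v)},$$

$$f_k(v)=\frac1{e\,G(v)}\sum_i\Big\{\int_v^{a+L}\tilde Q_{ik}(v,t)H_i(t)\,dt+\tilde Q_{ik}(v,a+L)\,g_i(a+L)\Big\}. \tag{9}$$

Evaluating at $(a,x)=(E,X)$, put

$$\psi_{\tilde\eta,\eta}(O)=\sum_k\int f_k(t)\{dN_k(t)-Y(t)\tilde\ell_k(t)\,dt\}-\frac{U-\int U\tilde q\,dx}{e_0}. \tag{10}$$

**Lemma 1.** $\theta(\eta)-\theta(\tilde\eta)=\mathrm E_\eta\psi_{\tilde\eta,\eta}$ *and* $\mathrm E_{\tilde\eta}\psi_{\tilde\eta,\eta}=0$.

These identities are exact. The influence function of our estimate is $\psi=\psi_{\eta,\eta}$.

### 4.2. Estimation of relative hazard and pure risk using calibrated weights

For everyone in the cohort we know a stratum $j\in\{1,\dots,J\}$, a case indicator $\Delta$ and a vector $A$ of auxiliary variables.

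**(A3)** The $n$ records $(O,j,\Delta,A)$ are independent and identically distributed. Stratum $j$ has probability $\nu_j>0$. The vector $A$ is bounded and $\mathrm E(AA')$ is nonsingular. Given the cohort, simple random samples of $m_j$ of the $n_j$ members of each stratum are drawn independently, without replacement, and $m_j/n_j\to\kappa_j\in(0,1]$ in probability. These subjects and all those with $\Delta=1$ are assayed.

Let $\xi_i$ indicate assay. The design weight $w_i$ is 1 for a case and $n_j/m_j$ otherwise. As in Etievant and Gail,[4] the calibrated weights $w_i^*=w_i\exp(\hat\gamma'A_i)$ solve $\sum_i\xi_iw_i^*A_i=\sum_iA_i$. An empty $A$ gives the design weights. Write $\hat{\mathrm E}f=n^{-1}\sum_i\xi_iw_i^*f(O_i)$.

Let $\mathcal H$ be the Hilbert space of tuples $f=(f_0,\dots,f_{K+1})$ with square-integrable derivatives up to order $p+2$. Here $f_0$ is defined on $[0,\tau]\times D$ and the others on $\mathcal B$. A tuple acts on a record by

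$$f(O)=f_0(E,X)+\sum_{k\le K}\int f_k(E,t,X)\,dN_k(t)+\int f_{K+1}(E,t,X)\,Y(t)\,dt.$$

Expression (10) has this form. Let $\|\cdot\|_*$ be the dual norm. Let $|\eta|$ be the sum of the $C^{2p+12}$ norms of $b,\sigma,\lambda_k,e,G,1/\lambda_k,1/e$ and $1/G$.

Choose a preliminary estimate $\tilde\eta$ that minimizes

$$\|\hat{\mathrm E}-\mathrm E_{\tilde\eta}\|_*+n^{-1/2}|\tilde\eta| \tag{11}$$

to within $n^{-1/2}$. Searching a countable dense subset of the parameter space makes this choice measurable. Our estimate is

$$\hat\theta=\theta(\tilde\eta)+\hat{\mathrm E}\hat\psi,\qquad\hat\psi=\psi_{\tilde\eta,\tilde\eta}. \tag{12}$$

It requires neither a bandwidth nor known bounds on derivatives.

### 4.3. Variance decomposition and estimation

Let $\psi^\perp=\psi-A'\mathrm E(AA')^{-1}\mathrm E(A\psi)$.

**Theorem 2.** *Assume (A1)–(A3) and either (R) or (S). For every target (T1) or (T2), $\hat\theta$ is defined with probability tending to one, and $n^{1/2}(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,V)$, where*

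$$V=\mathrm E\psi^2+\sum_j\nu_j(\kappa_j^{-1}-1)\,\mathrm{var}\{(1-\Delta)\psi^\perp\mid j\}<\infty. \tag{13}$$

*A consistent estimate of $V$ is*

$$\hat V=\hat{\mathrm E}\hat\psi^2+\sum_j\frac{n_j}{n}\Big(\frac{n_j}{m_j}-1\Big)s_j^2 .$$

*Here $s_j^2$ is the sample variance of $(1-\Delta)\hat\psi^\perp$ among subcohort members in stratum $j$, and $\hat\psi^\perp$ is the residual from weighted regression of $\hat\psi$ on $A$. In addition, $\tilde\pi(\tau_1,\tau_2;x)$ is uniformly consistent over $0\le\tau_1\le\tau_2\le\tau$ and $x\in D$.*

The two terms in (13) are the phase-one and phase-two components. Thus the variance decomposition used for fixed covariates remains valid with the new influence function.

## 5. EFFICIENCY WITH SHORT FOLLOW-UP

We now fix the population, the design and the target, and let $L$ decrease. Write $V_L$ for (13). Let $\alpha_D$ be the $(b,c)$ part of $\alpha$ at $\tilde\eta=\eta$. It measures the sensitivity of the target to the dynamics and does not depend on $L$. Put

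$$\mathcal I=\sum_k\frac{\mathcal D\lambda_k\,\mathcal D\lambda_k'}{\lambda_k},\qquad v^*=12\iint\frac{\alpha_D'\,\mathcal I^{-1}\alpha_D}{e}\,dx\,da. \tag{14}$$

**Theorem 3.** *Assume (A1)–(A3), the spanning condition of Theorem 1(b), and that $\Delta=1$ for everyone with an observed event of any cause. Use the construction under (R).*

(a) *$L^3V_L\to v^*$ as $L\to0$. If $\alpha_D=0$, as for log relative hazards, then $V_L=O(L^{-1})$.*

(b) *Suppose that $\sigma$ is nonsingular in the interior of $D$. Let $V_L^{\rm eff}$ be the information bound for regular estimators of $\theta$ in model (A1)–(A2), when $O$ is observed on the whole cohort. Then $L^3V_L^{\rm eff}\to v^*$. If the hazards are instead known, the corresponding lower limit is at least $v^*/4$.*

Hence, when $v^*>0$, the efficiency of the case-cohort estimate relative to the whole-cohort bound tends to one. Doubling a short follow-up then divides the variance by about eight. For relative hazards, the variance is at most of the order of the reciprocal of the number of events, as it would be with fully observed trajectories.

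## 6. TWO EXAMPLES

### 6.1. The effect of treating a marker as fixed

This calculation is only illustrative: it uses a Gaussian marker and the rare-event approximation. Let $X$ be a stationary standard Ornstein–Uhlenbeck process with autocorrelation $\rho(u)=2^{-u/10}$ at lag $u$ years. Let $\beta=\log2$, with a constant baseline hazard. Given $X=x$, the hazard $u$ years later, relative to the population average, is $\exp\{\beta\rho(u)x-\beta^2\rho(u)^2/2\}$.

For $x=2$, the 25-year risk is about 1.9 times the average. A fixed-covariate Cox model fitted to five years of follow-up has limiting coefficient $0.845\beta$ and projects 2.7 times the average.

### 6.2. The Markov property alone is not enough

Theorem 1(d) has no general analogue for markers that jump. Take $K=1$ and a three-state chain with hazards $1,2,3$ and positive initial probabilities. Until age $1+L$, let all transition rates equal 1, except that the rate from state 1 to state 2 equals 3. Afterwards there are no transitions. Before age $1+L$ the killed generator is

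$$M=\begin{pmatrix}-5&3&1\\1&-4&1\\1&1&-5\end{pmatrix},\qquad z'M=-6z'\quad\text{for }z=(1,-2,1)'.$$

Let $q(a)$ be the distribution among survivors and $v(a)=(1/q_1,-1/q_2,0)'$. Add $\varepsilon\chi(a)v(a)z'$ to $M$, where $\chi\ge0$ is a smooth bump supported in $(0,1)$. The rates remain valid for small $\varepsilon$.

Since $q'v=0$, the distribution $q$ is unchanged. The vector of survival probabilities satisfies $z'S(a,t)=0$ for $t\le1+L$, so it is unchanged whenever $t-a\le L$. The law of the data is therefore unchanged.

For $t=1+L+s$ with $s>0$, and $a<1$,

$$z'S(a,t)=\exp\{-6(1+L-a)-s\}\,\{1-\exp(-s)\}^2>0 .$$

At $\varepsilon=0$ we have $\partial_\varepsilon S(0,t)=\int\chi(a)\exp(aM)v(a)\,z'S(a,t)\,da$. Its first coordinate is positive if $\chi$ is supported near zero. Long-term pure risk is thus not identified.

## 7. DISCUSSION

Under the conditions of Theorem 2, the data already collected in a case-cohort study support root-$n$ inference on the effects of current marker values. They also support root-$n$ inference on averaged pure risks beyond the end of follow-up. Competing events may depend on the unobserved trajectories, and stratification and calibration need no modification.

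The assumptions are substantive. The measured markers must form a Markov diffusion and carry all the dependence between causes. Assay error, unmeasured frailty and birth-cohort effects on the dynamics or hazards are excluded. Because (3) must hold for every $t$ and $k$ with the same $\vartheta$, the model places observable restrictions on the data.

The results also have limits. The root-$n$ rate for pure risk applies to smooth averages; for a single age and profile we prove only consistency. We prove efficiency only in the limit of short follow-up. Theorem 1(c) does not prevent $\Gamma$ from being poorly conditioned, especially with many markers and one outcome. Finally, (11) is a nonconvex problem, and we have not studied its computation or the finite-sample behavior of $\hat\theta$.

## APPENDIX A. REGULARITY AND PROOF OF THEOREM 1

### A.1. Regularity

Let $\mathcal C^r$ denote functions with continuous derivatives up to weighted order $r$, where an age derivative counts twice and an $x$ derivative once. Thus $\mathcal C^{2r}\subset C^r$. By the Arzelà–Ascoli theorem, a sequence on our compact convex domains that is bounded in $\mathcal C^r$ and converges uniformly also converges in $\mathcal C^{r-2}$.

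Define

$$P_{a,t}f(x)=\mathrm E\Big[f\{X(t)\}\exp\Big\{-\int_a^t\lambda_+(v,X(v))\,dv\Big\}\,\Big|\,X(a)=x\Big].$$

We use the following standard consequence of the differentiability of stochastic equations in their initial values.[17, Sections 2.8–2.9] It needs no ellipticity and allows a killing rate of either sign. If $b,\sigma,\lambda_+,f\in C^r$ with $r\ge2$, then $P_{a,t}f$ has $r$ jointly continuous $x$ derivatives, bounded in terms of the $C^r$ norms of these functions. Moreover,

$$\partial_aP_{a,t}f=-\mathcal A_aP_{a,t}f,\qquad\partial_tP_{a,t}f=P_{a,t}\mathcal A_tf .$$

Iterating these equations bounds $P_{a,t}f$ in $\mathcal C^r$, also when $f$ depends on $t$. Differentiating $\tilde P_{s,a}P_{a,t}f$ in $a$ gives Duhamel's formula,

$$\tilde P_{s,t}f-P_{s,t}f=\int_s^t\tilde P_{s,a}\,\delta\mathcal A_a\,P_{a,t}f\,da .$$

On a face $x_i\in\{0,1\}$, the functions $b_i$, $c_{ij}$ and $\partial_jc_{ij}$ vanish for every $j$. Integration by parts in $x$ therefore produces no boundary terms. Also, $\mathcal A^*$ has the same form as $\mathcal A$, with the same $\sigma$, drift $2\sum_j\partial_jc_{ij}-b_i$, and coefficients in $C^{r-2}$. Applying the preceding result in reversed age bounds the adjoint evolution $P^*_{s,a}f$ in $\mathcal C^{r-2}$ when $r\ge4$.

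Finally, $S=P_{a,t}1$ and $F_k=\int_a^tP_{a,v}\lambda_k(v,\cdot)\,dv$. This gives (3) and

$$\partial_t^{m+1}F_k|_{t=a}=(\partial_a+\mathcal A)^m\lambda_k=:\Lambda_{k,m},\qquad\partial_t\ell_k|_{t=a}=(\partial_a+\mathcal G)\lambda_k. \tag{15}$$

### A.2. Proof of Theorem 1

(a) Two parameters with the same law have the same $F_k$ on $\mathcal B$. By (3), $z_k'\delta\vartheta=0$, so $\Gamma\,\delta\vartheta=0$. Continuity gives sufficiency.

Conversely, suppose that $\Gamma$ is singular on an open set. On a smaller interior open set it has constant rank. There is then a nonzero smooth field $v$, compactly supported in that set, with $\Gamma v=0$. Hence $z_k'v=0$ on $\mathcal B$. For small $\varepsilon$, the value $\tilde\vartheta=\vartheta+\varepsilon v$ satisfies (A1), with $\tilde\sigma=\sigma\{2\sigma^{-1}\tilde c(\sigma^{-1})'\}^{1/2}$ on that set and $\tilde\sigma=\sigma$ elsewhere. For each $t$, $F_k$ solves the perturbed backward equation for $a\ge\max(0,t-L)$ and vanishes at $a=t$. By the Feynman–Kac formula, $\tilde F_k=F_k$ on $\mathcal B$. Keeping $e$ and $G$ gives the same law.

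(b) Let $v=(v_\lambda,v_D)$ be in the kernel of $\Gamma(a,x)$. Then $z_k'v=0$ for all $k$ and all $t\in[a,a+L]$. Setting $t=a$ gives $v_\lambda=0$. Differentiating in $t$ and using (15) gives

$$v_D'\,\mathcal D\Lambda_{k,m}(a,x)=0\qquad\text{for all }k\text{ and all }m\ge0. \tag{16}$$

Taking $m=0$ proves the first assertion. For Cox models, $\mathcal D\lambda_k=\lambda_k(\beta_k,\beta_k\beta_k')$, which proves the second.

(c) Put $N=d+p+1$. Let $Z(a,x,r)$ be the $d\times N$ matrix with columns $\mathcal D\Lambda_{1,m}$, $m=1,\dots,N$. By (16), it suffices to show that, for almost every $r$, $Z$ has rank $d$ at all $(a,x)$.

Fix $(a_0,x_0)$ and use the quadratic polynomials $r^{(m)}=\partial_a^{m-1}r(a_0,\cdot)$ as coordinates for $r$. By induction, $\Lambda_{1,m}$ equals $(\partial_a^{m-1}b)'\nabla\lambda_1$ plus terms that involve $b$ only through age derivatives of lower order. Column $m$ therefore equals

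$$\mathcal D\Big(\sum_i\zeta_ir_i^{(m)}\Big)(x_0),\qquad\zeta_i=x_i(1-x_i)\,\partial_i\lambda_1(a_0,x),$$

plus a function of $r^{(1)},\dots,r^{(m-1)}$.

The displayed linear map is onto $\mathbb R^d$. If some $\zeta_i(x_0)\ne0$, multiplication by $\zeta_i$ is invertible on second-order Taylor expansions at $x_0$. Otherwise $x_0$ is a vertex, and each $\zeta_i$ is $x_i-x_{0i}$ times a function that is nonzero at $x_0$. Every second-order expansion with zero constant term is then attained.

Thus $\partial Z/\partial r$ is block triangular and surjective. Matrices of rank less than $d$ form finitely many manifolds of codimension at least $N-d+1=p+2$. Restrict $(a,x)$ to the interior or to any relatively open face of $[0,\tau]\times D$; each has dimension at most $p+1$. The preimages under $Z$ of the rank-deficient manifolds then have dimension less than that of $r$. Their projections onto the space of $r$ have measure zero.

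(d) The flux $bq-\partial_x(cq)$ vanishes at $x=0$, so by (5) it equals $\mu$. Differentiating $\ell_1(a,a,x)=\lambda_1(a,x)$ and using (15) gives $\mathcal G\lambda_1=-\partial_a\ell_1|_{t=a}$. Also,

$$q\,\mathcal G\lambda_1=\mu\,\partial_x\lambda_1+\partial_x(cq\,\partial_x\lambda_1).$$

Integrating from $x=0$, where $c=0$, gives (6). ∎

## APPENDIX B. DERIVATION OF THE INFLUENCE FUNCTIONS

### B.1. Equation (7) for pure risk

Let $P^\circ$ be the evolution generated by $\mathcal G-\lambda_1$. Put $R_s(a,\cdot)=P^\circ_{a,s+h}1$ and $\tilde\rho_s(a,\cdot)=\tilde P^{\circ*}_{s,a}\varphi(s,\cdot)$. Duhamel's formula gives (7) with

$$\alpha(a,x)=\int_{a-h}^a\tilde\rho_s\,(R_s\iota_1,\ -\mathcal DR_s)\,ds, \tag{B1}$$

where the integrand is zero when $\varphi(s,\cdot)=0$.

### B.2. Solution of (8) under (S)

Write $\alpha/q=(\alpha_1,\dots,\alpha_K,\alpha_b,\alpha_c)$ and $g_k=q\bar g_k$. Let $z_k^\circ=(\iota_k-F_k\iota,\ \partial_xF_k)$ and $\Gamma^\circ=\sum_k\int z_k^\circ z_k^{\circ\prime}\,dt$. The argument for (16) shows that $\Gamma^\circ$ is nonsingular, because $\partial_x\lambda_1\neq0$. Set

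$$\partial_x\bar g_k=z_k^{\circ\prime}(\Gamma^\circ)^{-1}\big(\partial_x\alpha_1+\alpha_b,\ \dots,\ \partial_x\alpha_K+\alpha_b,\ \partial_x\alpha_b-\alpha_c\big)',$$

and define

$$u_i=\int\bar g_i\,dt-\sum_k\int\bar g_kF_k\,dt-\alpha_i .$$

By construction, $\sum_k\int z_k^\circ\,\partial_x\bar g_k\,dt$ equals the vector in parentheses. Its first $K$ coordinates give

$$\partial_xu_i=\alpha_b-\sum_k\int\bar g_k\,\partial_xF_k\,dt, \tag{B2}$$

which is the same for all $i$.

Choose the values $\bar g_k(a,t,0)$, independent of $t$, so that $\int u_iq\,dx=0$ for every $i$. This linear system has matrix $LI-\iota\bar F'$, where $\bar F_k=\iint F_kq\,dx\,dt$. It is invertible because $\sum_k\bar F_k<L$. The $u_i$ then coincide; call their common value $u$.

The definition of $u_i$ gives the first $K$ coordinates of (8), and (B2) gives the next. Differentiating (B2) and using $\sum_k\int\partial_x\bar g_k\,\partial_xF_k\,dt=\partial_x\alpha_b-\alpha_c$ gives the last. Both $g_k$ and $u$ vanish near $a=0$ and $a=\tau$.

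### B.3. Proof of Lemma 1

The backward equations at $\eta$ and $\tilde\eta$ give $z_i'\delta\vartheta=-(\partial_a+\tilde{\mathcal A})\delta F_i$. Insert (8) into (7) and integrate by parts over $\mathcal B$. The term at $t=a$ vanishes because $\delta F_i=0$ there. Hence

$$\delta\theta=\sum_i\iint\Big\{\int_a^{a+L}H_i\,\delta F_i\,dt+(g_i\,\delta F_i)|_{t=a+L}\Big\}dx\,da+\iint q\,\delta\mathcal A\,u\,dx\,da. \tag{B3}$$

The function $v\mapsto F_i(v)+S(v)\{\tilde F_i(t)-\tilde F_i(v)\}/\tilde S(v)$ equals $\tilde F_i(t)$ at $v=a$ and $F_i(t)$ at $v=t$. Its derivative is $-S(v)\sum_k\tilde Q_{ik}(v,t)\,\delta\ell_k(v)$. Therefore

$$\delta F_i(t)=\sum_k\int_a^tS(v)\,\tilde Q_{ik}(v,t)\,\delta\ell_k(v)\,dv .$$

By Fubini's theorem and (9), the first term in (B3) equals

$$\sum_k\int_{\mathcal B}f_k\,y\,\delta\ell_k=-\mathrm E_\eta\sum_k\int f_k\,(dN_k-Y\tilde\ell_k\,dt).$$

The second term is zero under (R). Under (S), equation (5) and $\int uq\,dx=0$ give $\iint q(\partial_a+\mathcal A)u=0$. Equation (5) at $\tilde\eta$ gives $\iint\tilde qU=0$. The second term is thus

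$$\iint(q-\tilde q)U=\mathrm E_\eta\Big\{\Big(U-\int U\tilde q\,dx\Big)\Big/e_0\Big\}.$$

This proves the first identity. Under $\tilde\eta$, the first term in (10) is a martingale integral and the second has mean zero given $E$. This proves the second identity. ∎

## APPENDIX C. PROOF OF THEOREM 2

**Step 1: weighted means.** Sobolev's inequality gives $|f(O)|\le\text{const}\,\|f\|_{\mathcal H}$. Evaluation at $O$ is therefore a bounded random element of the dual Hilbert space. The variance formulas for independent sampling and for simple random sampling, summed over an orthonormal basis, show that its design-weighted mean is within $O_P(n^{-1/2})$ of $\mathrm E_\eta$.

The calibration equation, divided by $n$, has value $O_P(n^{-1/2})$ at $\gamma=0$. Its derivative there tends to $\mathrm E(AA')$, and its second derivatives are locally bounded. The inverse function theorem gives a solution with probability tending to one, with the usual expansion[18]

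$$\hat\gamma=-\mathrm E(AA')^{-1}n^{-1}\sum_i(\xi_iw_i-1)A_i+o_P(n^{-1/2}).$$

It follows that $\|\hat{\mathrm E}-\mathrm E_\eta\|_*=O_P(n^{-1/2})$ and

$$n^{1/2}\hat{\mathrm E}\psi=n^{-1/2}\sum_i\psi_i+n^{-1/2}\sum_i(\xi_iw_i-1)\psi_i^\perp+o_P(1). \tag{C1}$$

Comparing (11) with its value at the true $\eta$ gives

$$|\tilde\eta|=O_P(1),\qquad\|\mathrm E_{\tilde\eta}-\mathrm E_\eta\|_*=O_P(n^{-1/2}). \tag{C2}$$

**Step 2: continuity.** Let $\eta_m$ be a deterministic sequence with $|\eta_m|$ bounded and $\|\mathrm E_{\eta_m}-\mathrm E_\eta\|_*\to0$. We show that $\psi_{\eta_m,\eta}$ and $\psi_{\eta_m,\eta_m}$ both tend to $\psi$ in $\mathcal H$. Put $r=2p+12$.

By Appendix A.1, $e$, $G$, $S$, $F_k$ and $\ell_k$ are bounded in $\mathcal C^r$ along the sequence, and $e$, $G$ and $S$ are bounded away from zero. The densities $e$, $y$ and $y\ell_k$ converge weakly by hypothesis, and hence uniformly by equicontinuity. Therefore $\ell_k$, $S$, $F_k$ and $G$ converge uniformly on $\mathcal B$. Consequently $z_k$ converges in $\mathcal C^{r-4}$. In particular, $\Gamma$ under (R), or $\Gamma^\circ$ under (S), is uniformly invertible for large $m$.

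Next apply Lemma 1 to a linear target $\iint\alpha'\vartheta$, with $\alpha$ fixed, smooth and compactly supported in age. Its function $\psi_{\eta_m,\eta}$ is bounded in $\mathcal H$, so

$$\Big|\iint\alpha'(\vartheta_m-\vartheta)\Big|=\big|(\mathrm E_{\eta_m}-\mathrm E_\eta)\psi_{\eta_m,\eta}\big|\to0 .$$

Thus $\vartheta_m\to\vartheta$ weakly on $[0,\tau]\times D$, and hence in $C^{r-1}$.

Return to the target of interest. Duhamel's formula and its adjoint version give uniform convergence of the pure risks and of the factors in (B1), which involve only ages up to $\tau$. For either pair of parameters, $\alpha$ therefore converges uniformly. It is bounded in $\mathcal C^{r-2}$, so it converges in $\mathcal C^{r-4}$.

Solving (8) costs at most one further order, and forming $H_i$ and $U$ costs two. The remaining operations are integration, multiplication and division by quantities bounded away from zero. The components of (10) thus converge in $\mathcal C^{r-7}\subset C^{p+2}$, and hence in $\mathcal H$.

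**Step 3: expansion.** Put $\check\psi=\psi_{\tilde\eta,\eta}$. By (C2) and Step 2, $\hat\psi$ is defined with probability tending to one, and $\hat\psi$ and $\check\psi$ converge to $\psi$ in $\mathcal H$ in probability. The same argument gives uniform consistency of $\tilde\pi$. Lemma 1 gives

$$\hat\theta-\theta=\hat{\mathrm E}\psi+(\hat{\mathrm E}-\mathrm E_\eta)(\hat\psi-\psi)+(\mathrm E_{\tilde\eta}-\mathrm E_\eta)(\check\psi-\hat\psi).$$

The last two terms are $o_P(n^{-1/2})$.

The first sum in (C1) converges to $\mathcal N(0,\mathrm E\psi^2)$. Let $\xi_i^0$ indicate subcohort membership. Then $\xi_iw_i-1=(1-\Delta_i)(\xi_i^0n_j/m_j-1)$. Given the cohort, the second sum is therefore a sum of independent simple random sampling errors for the bounded values $(1-\Delta_i)\psi_i^\perp$. Its conditional variance tends to the second term of (13). For bounded values, a simple random sample total is asymptotically normal whenever its variance tends to infinity.[19] Strata whose limiting contribution is zero are negligible by Chebyshev's inequality. Conditional characteristic functions now give the limit $\mathcal N(0,V)$.

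Finally, $\sup_O|\hat\psi-\psi|\to0$ in probability. The law of large numbers for the weighted means and the subcohort variances gives $\hat V\to V$. ∎

## APPENDIX D. PROOF OF THEOREM 3

(a) Put $t=a+Ls$ with $0\le s\le1$. The vector $(\iota_k-F_k\iota,\ L^{-1}\mathcal DF_k)$ is smooth in $(a,s,x,L)$, including at $L=0$, where it equals $(\iota_k,\ s\,\mathcal D\lambda_k)$. The Gram matrix of these limits is nonsingular by the spanning condition. Hence $L^2g_k=g_k^0+O(L)$, uniformly together with derivatives in $(a,s,x)$.

Here $\lambda_kg_k^0$ is a linear form, common to all $k$, in $(\iota_k,s\,\mathcal D\lambda_k)$. Equation (8) gives $\int_0^1g_k^0\,ds=0$ and $\sum_k\int_0^1s\,g_k^0\,\mathcal D\lambda_k\,ds=\alpha_D$. Solving,

$$g_k^0=12\,(s-\tfrac12)\,\mathcal D\lambda_k'\,\mathcal I^{-1}\alpha_D/\lambda_k .$$

Differentiation in $a$ at fixed $t$ gives $H_k=-L^{-3}\partial_sg_k^0+O(L^{-2})$. Also, $Q_{ik}=I(i=k)+O(L)$ and $G=1+O(L)$. By (9),

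$$f_k=L^{-2}\{g_k^0/e+O(L)\}.$$

Because $y\ell_k=e\lambda_k+O(L)$, the martingale isometry gives

$$\mathrm E\psi^2=\sum_k\int_{\mathcal B}f_k^2\,y\ell_k=L^{-3}v^*+O(L^{-2}).$$

A subject with $\Delta=0$ has no observed event, so $\psi=O(L^{-1})$ for that subject. Also $\mathrm E|\psi|=O(L^{-1})$. The phase-two term in (13) is therefore $O(L^{-2})$. If $\alpha_D=0$, then $g_k$ and $f_k$ are $O(L^{-1})$, and the same calculation gives $V_L=O(L^{-1})$.

(b) Let $v$ be smooth, $\mathbb R^d$-valued and compactly supported in the interior of $[0,\tau]\times D$. Keep $e$ and $G$ fixed, and set

$$(b,c)_\varepsilon=(b,c)+\varepsilon v,\qquad\lambda_{k,\varepsilon}=\lambda_k-\tfrac12\varepsilon L\,v'\mathcal D\lambda_k .$$

As in Appendix A.2(a), this satisfies (A1) for small $\varepsilon$. Treating $\varepsilon$ and $\varepsilon L$ as two additional constant state coordinates shows that $\ell_k$ is smooth in both. By (15), at $\varepsilon=0$,

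$$\partial_\varepsilon\ell_k=(t-a-L/2)\,v'\mathcal D\lambda_k+O(L^2).$$

The Fisher information of this smooth submodel is

$$\sum_k\int_{\mathcal B}\frac{y\,(\partial_\varepsilon\ell_k)^2}{\ell_k}=\frac{L^3}{12}\iint e\,v'\mathcal Iv+O(L^4).$$

By (7), $\partial_\varepsilon\theta=\iint\alpha_D'v+O(L)$. The information bound is the supremum, over submodels, of $(\partial_\varepsilon\theta)^2$ divided by the Fisher information.[16] Therefore

$$\liminf_{L\to0}L^3V_L^{\rm eff}\ \ge\ \sup_v\frac{12\,(\iint\alpha_D'v)^2}{\iint e\,v'\mathcal Iv}=v^*.$$

The equality follows from the Cauchy–Schwarz inequality by letting $v$ approach $\mathcal I^{-1}\alpha_D/e$ in $L^2$. Conversely, Lemma 1 and Step 2 of Appendix C show that $\psi$ is a gradient of $\theta$ along smooth submodels. Hence $V_L^{\rm eff}\le\mathrm E\psi^2$, and the limit is $v^*$.

If the hazards are known, leave them unperturbed. Then $t-a$ replaces $t-a-L/2$, and $L^3/3$ replaces $L^3/12$. This gives the lower bound $v^*/4$. ∎
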